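\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Price of a Unique Fixed Point in\\ Pairwise Energy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine how well the minimum energy of a Markov random field
  can be bounded by an order-preserving iteration with a unique fixed
  point.  This class contains the diffusion and value iteration
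  algorithms of Felzenszwalb and Svaiter, and their analogues on
  larger state spaces.  Consider any graph of bounded degree with $n$
  vertices, $k$ labels and costs in $[0,1]$.  If we delete edges until
  the treewidth is $w$, dynamic programming takes $O(nk^{w+1})$
  operations and errs by at most the number of deleted edges.  We
  prove that no iteration in the class improves on the best such
  guarantee by $\epsilon n$ unless each of its steps takes
  $nk^{w+2}/(\log k)^{O(1)}$ operations.  The result places no limit
  on the number of steps, and it is false if the fixed point need not
  be unique.  For a fixed graph and many labels, the best
  approximation ratio below this threshold is exactly the fractional
  number of subgraphs of treewidth $w$ needed to cover the edges.  In
  that regime the same limits hold asymptotically for all linear
  programming relaxations.
\end{abstract}

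\section{Introduction}

Problems such as image restoration and stereo matching ask for a label
at every vertex of a graph $G=(V,E)$, chosen from a large set $L$.  In
a Markov random field the quality of a labeling $x\in L^V$ is measured
by an energy,
\begin{equation}
  F(x)=\sum_{i\in V} g_i(x_i)+\sum_{\{i,j\}\in E} h_{ij}(x_i,x_j).
\end{equation}
Belief propagation is a common way to look for labelings of low
energy, but on graphs with cycles it may oscillate, and its result may
depend on where it starts.

Felzenszwalb and Svaiter \cite{FS15} introduced two maps, $T$ and $S$,
that have neither defect.  The first is a non-linear diffusion.  The
second is value iteration for a Markov decision process (MDP) driven
by a random walk on $G$.  Both are order-preserving contractions, and
their fixed points give lower bounds on the minimum energy.  The
authors left open whether the bound from $T$ is optimal in any sense.
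They also proposed the study of other contractions, including MDPs
with larger state spaces.

Here we ask how far this program can go.  Given a graph and a budget
of operations per step, how accurate is the best lower bound that any
such iteration provides?  We answer this question for worst-case
costs.

\subsection{Basic Definitions and Overview of Results}

Throughout, $G$ is simple and connected, with $n\ge2$ vertices and
maximum degree at most $d$.  There are $k=|L|\ge2$ labels.  We collect
the \emph{cost entries} $g_i(a)$ and $h_{ij}(a,b)=h_{ji}(b,a)$ in a
vector $\theta$, and we scale them to lie in $[0,1]$.  We write
$F_\theta$ for the energy and $F^*(\theta)$ for its minimum.  The
energy is at most $M=n+|E|$.

\begin{definition}
  \label{df:scheme}
  An \emph{order-preserving system} of size $N$ has variables
  $v_1,\ldots,v_N$, one of which is the output.  Each $v_s$ ranges
  over a closed bounded interval $J_s$ and has an update rule
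  \begin{equation}
    v_s \leftarrow f_s(v_{s'},v_{s''}).
  \end{equation}
  Each argument is a variable or a cost entry, and $f_s$ is any
  function with values in $J_s$ that is non-decreasing in both
  arguments.  The system is a \emph{scheme} if for every $\theta$ it
  has exactly one fixed point, and the output $B(\theta)$ at that
  fixed point satisfies $B(\theta)\le F^*(\theta)$.
\end{definition}

The system may be designed for the particular $G$ and $k$.  Its
dependencies may have cycles, and the functions $f_s$ need not be
continuous.  The size counts the operations in \emph{one} step of the
iteration.  Nothing is assumed about the speed of convergence.

We use two measures of accuracy.  The \emph{gap} of a bound $B$ is
$\sup_\theta (F^*(\theta)-B(\theta))$.  Its \emph{ratio} is the least
$r$ such that
\begin{equation}
  M-B(\theta)\le r\,(M-F^*(\theta)) \qquad \forall\theta.
\end{equation}
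This is the usual approximation ratio for the problem of maximizing
the sum of the non-negative rewards $1-g_i$ and $1-h_{ij}$.

For an integer $w\ge1$ let $\cH_w$ be the family of edge sets
$H\subseteq E$ such that $(V,H)$ has treewidth at most $w$.  Define
\begin{align}
  \delta_w(G) &= \min\{|E\setminus H| \;:\; H\in\cH_w\},\\
  \label{eq:alpha}
  \alpha_w(G) &= \min\Big\{\sum_{H\in\cH_w}\lambda_H \;:\;
    \lambda\ge0,\ \sum_{H\ni e}\lambda_H\ge1\ \ \forall e\in E\Big\}.
\end{align}
Dynamic programming on subgraphs attains gap $\delta_w(G)$ with size
$O(wnk^{w+1})$.  It attains ratio $\alpha_w(G)$ with the same power of
$k$.  We recall this in Section~\ref{sec:dp}.

Our main result, Theorem~\ref{th:main}, is that nothing better is
possible until the next power of $k$.  For all $d$, $w$ and
$\epsilon>0$ there is a constant $\gamma$, independent of $G$ and $k$,
such that for every scheme
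\begin{equation}
  \label{eq:main}
  N\le\frac{n\,k^{w+2}}{(\gamma\ln k)^{3w+3}}
  \quad\Longrightarrow\quad
  \text{gap}\ \ge\ \delta_w(G)-\epsilon n .
\end{equation}
For a fixed graph and large $k$ there is no error term.  Between the
two powers of $k$ the best gap is exactly $\delta_w(G)$ and the best
ratio is exactly $\alpha_w(G)$ (Theorem~\ref{th:exact}).  We construct
the hard instances in Section~\ref{sec:instances} and prove these
results in Section~\ref{sec:fixed}.

The limitation comes from uniqueness of the fixed point.  If we may
prescribe the initialization, an order-preserving system of size
$O(|E|k^2)$ computes $F^*$ to any accuracy on any graph, although very
slowly (Proposition~\ref{pr:multiple}).

Some methods, such as dual ascent, use subtraction and are not
schemes.  Their bounds typically come from a linear program (LP).  In
Section~\ref{sec:lp} we show that, for a fixed graph and $k\to\infty$,
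the limits $\delta_w(G)$ and $\alpha_w(G)$ also apply to every LP
relaxation with $o((k/\ln k)^{w+2})$ inequalities.

\subsection{Examples}

The map $T$ of \cite{FS15} acts on beliefs $\varphi_i:L\to\R$ by
\begin{equation}
  (T\varphi)_i(a)=p\,g_i(a)+\sum_{j:\{i,j\}\in E}\min_{b\in L}
  \Big(\frac p2 h_{ij}(a,b)+(1-p)\,\omega_{ji}\,\varphi_j(b)\Big).
\end{equation}
Here $p\in(0,1)$ and the $\omega_{ji}$ are the transition
probabilities of a random walk, which we regard as fixed.  The output
$\sum_i\min_a\varphi_i(a)$ gives a scheme of size $O(|E|k^2)$,
whatever the value of $p$.  The same holds for $S$, with output
$\max_i\min_a\varphi_i(a)$.

Other order-preserving contractions include the non-backtracking
version of $S$ suggested in \cite{FS15} and min-sum convex combination
belief propagation \cite{GF21}.  So does value iteration for any
discounted MDP or stochastic game whose transitions are fixed and
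whose costs are non-negative combinations of the cost entries.  In all
of these the minimum can be replaced by a soft minimum.

For $w=1$ we have $\delta_1(G)=|E|-n+1$.  By (\ref{eq:main}), a scheme
with $k^{2.99}$ operations per vertex is essentially no better, in the
worst case and for large $k$, than keeping one spanning tree of $G$.

Now let $G$ be a square grid of side at least $2w$.  Cutting it into
strips of $w$ rows shows that $\delta_w(G)\le n/w$.  The grid also
contains at least $n/(16w^2)$ disjoint blocks of side $2w$.  Each
block has treewidth $2w$, and deleting an edge lowers treewidth by at
most one.  Hence $\delta_w(G)\ge n/(16w)$.  For large images with many
labels, an error of $\epsilon$ per pixel therefore costs
$k^{\Theta(1/\epsilon)}$ operations per pixel in each step.

\subsection{Related Work}

Bounds from tractable subgraphs are classical in graphical models
\cite{WJ08,JS06}.  Romero, Wrochna and \v{Z}ivn\'y \cite{RWZ21} give
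approximation schemes for the graph classes that are fractionally
close to bounded treewidth.  Our results are unconditional converses
of this approach, graph by graph, within the two models we consider.

For \emph{exact} optimization, Marx \cite{Marx10} showed under the
exponential time hypothesis that the exponent of $k$ cannot be much
smaller than the treewidth.  For monotone arithmetic circuits the
exponent is exactly the treewidth plus one \cite{KPR23}.  Lower bounds
are also known for tropical circuits that approximate combinatorial
problems \cite{JS20}, for tropical circuits with scalar multiplication
\cite{HS26}, and for monotone neural networks \cite{HL24}.

An order-preserving system without cycles is a monotone real circuit
\cite{Pudlak97,HC99}.  The closest earlier results are the lifting
theorems that turn lower bounds for local consistency into lower
bounds for such circuits \cite{GGKS20}.  Recent versions have nearly
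optimal exponents \cite{RFJNP25,RV25}.  Applied to an unrolled
iteration, they bound the product of the size and the number of steps,
which says nothing about the size when convergence is slow.  We are
not aware of an earlier lifting theorem that is independent of the
number of steps, or that yields the factor $n$ in (\ref{eq:main}) with
$k$ independent of $n$.

Our proof builds on the method of approximations
\cite{Razborov85,AB87}, with the probabilistic closure and sunflowers
of Rossman \cite{Rossman14}.  Colored sunflowers appear in
\cite{RV25}.  That method proceeds by induction along a circuit.  We
instead define the approximation as a fixed point, and extract from it
a subsolution for one instance and a supersolution for another.  We
also repair its errors at a few vertices, rather than requiring that
there be none.

The hard instances combine the parity construction of Atserias,
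Bulatov and Dalmau \cite{ABD07} with local certificates of the kind
used by Elek \cite{Elek22}.  Section~\ref{sec:lp} follows the strategy
of Chan, Lee, Raghavendra and Steurer \cite{CLRS16} (see also
\cite{KMR17}), with the number of labels growing in place of the
number of variables.

\section{Preliminaries}

Let $\Phi_\theta$ be the map that applies all the update rules of a
system at once.  It preserves order on the complete lattice
$\prod_sJ_s$.  By Tarski's theorem \cite{Tarski55}, an
order-preserving map $\Phi$ on a complete lattice has a fixed point
above every $u$ with $u\le\Phi u$, and one below every $U$ with
$\Phi U\le U$.  For a scheme with output variable $v_o$ this gives
\begin{equation}
  \label{eq:compare}
  u\le\Phi_\theta u\ \Rightarrow\ u_o\le B(\theta),\qquad\qquad
  \Phi_\theta U\le U\ \Rightarrow\ B(\theta)\le U_o.
\end{equation}
This is the only way we use uniqueness.

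The bounded intervals in Definition~\ref{df:scheme} are no restriction
for contractions.  Suppose a contraction and its output are evaluated
by a sequence of $N$ non-decreasing binary operations on real numbers.
Use one variable for each operation and feed the results back.  The
resulting system has a unique fixed point.  Iterating the contraction
from a common start shows that this fixed point is non-decreasing in
$\theta$.  We can then let $J_s$ be the interval between the fixed
point values of $v_s$ at $\theta\equiv0$ and $\theta\equiv1$.

We use the following known results.
\begin{enumerate}
\item[(P1)] \cite{ST93} If $H$ has treewidth greater than $w$, we can
  assign to every set $X$ of at most $w+1$ vertices a component
  $\kappa(X)$ of $H-X$, so that $\kappa(Y)\subseteq\kappa(X)$ whenever
  $X\subseteq Y$.
\item[(P2)] \cite{KPR93,FT03} For all $w$ and $\sigma>0$ there is an
  $r$ with the following property.  Every graph with no $K_{w+2}$
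  minor, and so every graph of treewidth at most $w$, has a random
  vertex partition in which each edge is cut with probability at most
  $\sigma$, and any two vertices in one part are within distance $r$
  in the graph.
\item[(P3)] \cite{KT02} Given distributions $p_1,\ldots,p_n$ on a
  finite set, there are jointly distributed $X_i\sim p_i$ such that
  $\Pr[X_i\ne X_j]$ is at most twice the total variation distance
  between $p_i$ and $p_j$.
\item[(P4)] (Janson's inequality \cite{JLR00}) Let the elements of a
  finite set be present independently, and let $\cG$ be a family of
  non-empty subsets.  Let $\mu=\sum_{e\in\cG}\Pr[e\text{ present}]$.
  Let $\Delta$ be the sum of $\Pr[e\cup e'\text{ present}]$ over
  ordered pairs of intersecting members, including $e=e'$.  The
  probability that no member is present is at most
  $\exp(-\mu^2/(2\Delta))$.
\item[(P5)] \cite{McD89} If $Y$ is a function of independent variables
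  and changing the $j$-th one changes $Y$ by at most $c_j$, then
  $\Pr[Y<\E Y-\epsilon]\le\exp(-2\epsilon^2/\sum_jc_j^2)$.
\end{enumerate}

\section{Bounds defined by Subgraphs (Dynamic Programming)}
\label{sec:dp}

In this section we record the standard constructions that our lower
bounds will match.

\begin{proposition}
  \label{pr:dp}
  There is a scheme of size $O(wnk^{w+1})$ with gap at most
  $\delta_w(G)$, and a scheme of size $O(wn|E|k^{w+1})$ with ratio at
  most $\alpha_w(G)$.
\end{proposition}

\begin{proof}
  Take $H\in\cH_w$.  Variable elimination minimizes an energy on
  $(V,H)$ with $O(wnk^{w+1})$ binary sums and minima.  This
  computation has no cycles, so it has a unique fixed point.  Dropping
  the edges outside $H$ lowers the energy of each labeling by an
  amount in $[0,|E\setminus H|]$.  This proves the first claim.

  The family $\cH_w$ is closed under subsets, so we may impose
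  equality in the constraints of (\ref{eq:alpha}).  Take an optimal
  $\lambda$ with at most $|E|$ non-zero entries, let
  $\alpha=\alpha_w(G)\ge1$, and set
  \[
    B(\theta)=\sum_H\lambda_H\min_x\Big(\frac1\alpha\sum_ig_i(x_i)
    +\sum_{\{i,j\}\in H}h_{ij}(x_i,x_j)\Big).
  \]
  Using a minimizer of $F_\theta$ in every summand shows that
  $B\le F^*$.  Moreover
  \[
    M-B(\theta)=\sum_H\lambda_H\max_x\Big(\frac1\alpha\sum_i(1-g_i(x_i))
    +\sum_{\{i,j\}\in H}(1-h_{ij}(x_i,x_j))\Big),
  \]
  and each maximum is at most $M-F^*(\theta)$.
\end{proof}

\section{Locally Consistent Constraints}
\label{sec:instances}

In this section we build constraints on $G$ that appear satisfiable
when examined $w+1$ vertices at a time, although every assignment
violates about $\delta_w(G)$ of them.

A \emph{constraint system} has a finite non-empty set of colors $C_i$
for each vertex and a relation $R_{ij}\subseteq C_i\times C_j$ for
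each edge.  A coloring $z$ satisfies the edge if
$(z_i,z_j)\in R_{ij}$.  For weights $y\in[0,1]^E$ let $\viol(y)$ be
the minimum over colorings of the total weight of the violated edges.

\begin{definition}
  \label{df:consistent}
  A constraint system is \emph{$w$-consistent} if there is a non-empty
  family $\cS$ of partial colorings, each on at most $w+1$ vertices,
  such that
  (a) every member satisfies all edges inside its domain,
  (b) every restriction of a member is a member, and
  (c) every member on at most $w$ vertices extends within $\cS$ to any
  further vertex.
\end{definition}

The \emph{product} of several systems uses tuples of colors, and an
edge is satisfied when it is satisfied in every factor.  Working in
each factor separately shows that a product of $w$-consistent systems
is $w$-consistent.

The first construction, which is essentially that of \cite{ABD07},
rules out one subgraph.

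\begin{lemma}
  \label{lm:parity}
  (Parity) Let $H$ be a connected subgraph of $G$ with treewidth
  greater than $w$.  There is a $w$-consistent system in which no
  coloring satisfies all edges of $H$.  It has at most $2^d$ colors at
  each vertex of $H$ and one color elsewhere.  Moreover, if $\cS_I$
  denotes the members of $\cS$ with domain $I$, the uniform
  distributions on the sets $\cS_I$ agree under restriction.
\end{lemma}

\begin{proof}
  Fix a vertex $i_0$ of $H$.  A color at a vertex $i$ of $H$ assigns a
  bit to each edge of $H$ at $i$, with odd sum if $i=i_0$ and even sum
  otherwise.  An edge of $H$ is satisfied if its two ends give it the
  same bit.  All other edges are always satisfied.  Adding the parity
  conditions shows that the edges of $H$ cannot all be satisfied.

  For $\zeta\in\mathbb{F}_2^{E(H)}$ call a vertex a defect if its
  parity condition fails.  The number of defects is odd.  For
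  $|I|\le w+1$ let $X=I\cap V(H)$, and take $\kappa$ from (P1).  Let
  $\cS_I$ consist of the colorings of $I$ induced by those $\zeta$
  whose defects all lie in $\kappa(X)$.  The empty coloring is a
  member.  Property (a) is immediate, and (b) holds because $\kappa$
  reverses inclusion.

  For (c) let $X\subseteq Y$ and pick $j\in\kappa(Y)$.  For each
  defect, flip $\zeta$ along a path inside $\kappa(X)$ from that
  defect to $j$.  No edge incident to $X$ changes, and $j$ is now the
  only defect.

  Finally, each $\cS_I$ is an affine space over $\mathbb{F}_2$ and the
  restriction maps are affine and onto.  They therefore preserve
  uniform distributions.
\end{proof}

Taking a product over all such $H$ gives the following.

\begin{corollary}
  \label{cr:all}
  Every $G$ has a $w$-consistent system in which the set of edges
  satisfied by any coloring belongs to $\cH_w$, and in which the
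  uniform distributions on the sets $\cS_I$ agree under restriction.
\end{corollary}

The number of colors in this product grows with $n$.  To avoid this we
will use only small subgraphs $H$, and add a factor that forces the
satisfied edges to break into small pieces.

We need a standard test for consistency \cite{DKV02}.  An
\emph{unwrapping} of $G$ is a finite graph $U$ with a homomorphism
$\phi:U\to G$.  It inherits color sets and relations through $\phi$.

\begin{lemma}
  \label{lm:unwrap}
  If every unwrapping of treewidth at most $w$ has a coloring that
  satisfies all its edges, then the system is $w$-consistent.
\end{lemma}

\begin{proof}
  Say an unwrapping is rooted at $I$ if it comes with a tree
  decomposition of width at most $w$ and a root bag that $\phi$ maps
  bijectively onto $I$.  Let $\cS_I$ consist of the colorings of $I$
  that extend from the root bag to a satisfying coloring in every
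  unwrapping rooted at $I$.  The empty coloring is a member by
  hypothesis.  Taking $U=G[I]$ proves (a).  Adding isolated vertices
  and a larger root bag proves (b).

  Suppose (c) fails for $z\in\cS_I$ and a vertex $i$.  Then for each
  $c\in C_i$ there is an unwrapping $U_c$, rooted at $I\cup\{i\}$, to
  which $(z,c)$ does not extend.  Glue all the $U_c$ along their root
  bags and attach $I$ as a new root bag.  Since $z\in\cS_I$, it
  extends to the glued graph.  If the extension gives color $c$ to the
  common copy of $i$, it contradicts the choice of $U_c$.
\end{proof}

\begin{proposition}
  \label{pr:instance}
  For all $d$, $w$ and $\epsilon>0$ there is a $\beta$ such that every
  graph of maximum degree at most $d$ has a $w$-consistent system with
  at most $\beta$ colors per vertex and
  $\viol(\mathbf{1})\ge\delta_w(G)-\epsilon n$.
\end{proposition}

\begin{proof}
  Let $\sigma=\epsilon/(3d)$ and take $r$ from (P2).  A ball will mean
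  a ball of radius $r$ in $G$.

  In the first factor, the colors at $i$ form a $\sigma$-net, in total
  variation, of the probability distributions on the ball around $i$.
  An edge is satisfied if the distributions at its ends are within
  $3\sigma$ of each other.  To see that this factor is $w$-consistent,
  let $(U,\phi)$ be an unwrapping of treewidth at most $w$.  Partition
  $U$ as in (P2) and choose a representative in each part.  For a
  vertex $u$, let $p_u$ be the distribution of the image under $\phi$
  of the representative of its part.  Then $p_u$ is supported on the
  ball around $\phi(u)$, and adjacent vertices have distributions
  within $\sigma$.  Rounding each $p_u$ to the net satisfies every
  edge of $U$, so Lemma~\ref{lm:unwrap} applies.

  Multiply this factor by the systems of Lemma~\ref{lm:parity}, for
  all connected subgraphs of treewidth greater than $w$ that lie in a
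  ball.  The size of the nets, and the number of these subgraphs
  through any vertex, are bounded in terms of $d$, $r$ and $\sigma$.
  This gives $\beta$.

  Consider any coloring of the product.  Apply (P3) to the
  distributions in its first factor, and delete every satisfied edge
  with $X_i\ne X_j$.  For some outcome this deletes at most
  $6\sigma|E|\le\epsilon n$ edges.  Each component of the remaining
  satisfied edges lies in the ball around its common value $X_i$.  By
  the parity factors it has treewidth at most $w$.  So the violated
  edges and the deleted edges together number at least $\delta_w(G)$.
\end{proof}

\section{Bounds defined by Fixed Points (Order-Preserving Maps)}
\label{sec:fixed}

In this section we show that a small scheme cannot detect the
violations in a $w$-consistent system, once the colors are hidden
among many labels.

Fix a $w$-consistent system with family $\cS$ and at most $\beta$
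colors per vertex.  Let
\begin{equation}
  \label{eq:params}
  \ell=w+1,\qquad \eta=k^{-(w+2)},\qquad
  \Lambda=8(w+2)^2\beta\ln k,\qquad A=(2\beta\Lambda)^\ell .
\end{equation}
Let $\pi$ give each pair $(i,a)\in V\times L$ an independent uniformly
random color $\pi_i(a)\in C_i$.

\subsection{Terms and Tables}

A \emph{term} is a set of at most $\ell$ triples $(i,a,c)$ with
distinct vertices $i$, where $a\in L$ and $c\in C_i$.  We say $\pi$
satisfies the term if $\pi_i(a)=c$ for each of its triples.  For a
term $t$ let $\pi[t]$ be obtained from $\pi$ by setting $\pi_i(a)=c$
for all $(i,a,c)\in t$.  A family of terms $\cA$ \emph{implies} $t$ if
\[
  \Pr[\,\pi[t]\text{ satisfies no member of }\cA\,]\le\eta .
\]

We start with an ordered form of the sunflower lemma of
\cite{Rossman14}.

\begin{lemma}
  \label{lm:sunflower}
  (Sunflower) In any sequence of more than $\Lambda^j$ distinct terms
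  of size $j\ge1$, some member has a proper subterm that is implied by
  the members before it.
\end{lemma}

\begin{proof}
  Choose a maximal term $t_0$ contained in more than
  $\Lambda^{j-|t_0|}$ members.  One exists because the empty term
  qualifies.  Let $m=j-|t_0|$.  The members are distinct, so $m\ge1$.
  Let $t$ be the last member containing $t_0$, and let $\cG$ consist
  of the sets $t'\setminus t_0$ for the other members
  $t'\supset t_0$.  Then $|\cG|\ge\Lambda^m/2$.  By maximality, any
  set of $q\ge1$ triples lies in at most
  $\Lambda^{m-q}\le2|\cG|\Lambda^{-q}$ members of $\cG$.

  Suppose first that each triple is present independently with
  probability $1/\beta$.  In (P4) we have $\mu=|\cG|\beta^{-m}$ and
  \[
    \frac{\Delta}{\mu^2}\le2\sum_{q=1}^m\binom mq
    \Big(\frac\beta\Lambda\Big)^q\le\frac{4\ell\beta}{\Lambda}.
  \]
  So the probability that no member of $\cG$ is present is at most
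  $\exp(-\Lambda/(8\ell\beta))\le\eta$.

  Now replace the independent triples at $(i,a)$ by the single triple
  $(i,a,\pi_i(a))$, for one pair $(i,a)$ at a time, as in
  \cite{McD80}.  Condition on all other pairs.  Each member of $\cG$
  has at most one triple at $(i,a)$.  So either some member is present
  regardless, or there is a set $C\subseteq C_i$ such that some member
  is present exactly when a triple $(i,a,c)$ with $c\in C$ is present.
  This has probability at most $|C|/\beta$ before the replacement and
  at least $|C|/\beta$ after it.

  Hence $\pi$ satisfies a member of $\cG$ with probability at least
  $1-\eta$.  The members of $\cG$ avoid the vertices of $t_0$, so the
  members of the sequence before $t$ imply $t_0$.
\end{proof}

A family is \emph{closed} if it contains every term it implies.  Let
$\cl(\cA)$ be the intersection of all closed families containing
$\cA$, which is itself closed.  A \emph{table} is a real function
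$\psi$ on terms.  Its closure is
\begin{equation}
  \bar\psi(t)=\min\{u \;:\; t\in\cl(\{\psi\le u\})\}.
\end{equation}
Every value of $\bar\psi$ is a value of $\psi$.  We have
$\bar\psi\le\psi$, and the map $\psi\mapsto\bar\psi$ preserves order.
The sublevel sets $\{\bar\psi\le u\}=\cl(\{\psi\le u\})$ are closed.
A term implies every term containing it, so
\begin{equation}
  \label{eq:down}
  t\subseteq t'\ \Rightarrow\ \bar\psi(t')\le\bar\psi(t).
\end{equation}

An \emph{improvement} of $t$ is a term $t'\supset t$ that is minimal
subject to $\bar\psi(t')<\bar\psi(t)$.  The \emph{essential} terms of
$\bar\psi$ are generated as follows.  The empty term is essential.  If
$t$ is essential and $t'$ is an improvement of $t$, then $t'$ is
essential, and so is every term obtained from it by changing colors in
$t'\setminus t$.

\begin{lemma}
  \label{lm:essential}
  The closure of a table has at most $A$ essential terms.
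\end{lemma}

\begin{proof}
  Suppose $t$ has more than $\Lambda^j$ improvements $t'$ with
  $|t'\setminus t|=j$.  By Lemma~\ref{lm:sunflower}, one of the
  differences $t'\setminus t$ has a proper subterm $t_0$ implied by
  the other differences.  The differences avoid the vertices of $t$,
  so $t\cup t_0$ is implied by the improvements of $t$.  These lie in
  the closed family $\{\bar\psi<\bar\psi(t)\}$.  Thus
  $\bar\psi(t\cup t_0)<\bar\psi(t)$, which contradicts the minimality
  of $t'$.

  So there are at most $(\beta\Lambda)^j$ ways to add $j$ triples in
  one step.  Summing over the compositions of $j$, there are at most
  $2^{j-1}(\beta\Lambda)^j$ essential terms of size $j\ge1$.  The
  total, including the empty term, is at most $A$.
\end{proof}

Next we show that closure rarely lowers the minimum of a table over
the terms satisfied by $\pi$, and that a failure can be repaired at
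$\ell$ vertices.  Given $\pi$ and $Z\subseteq V$, call a term
\emph{active} if $\pi_i(a)=c$ for each of its triples with
$i\notin Z$.  The empty term is always active.

\begin{lemma}
  \label{lm:repair}
  (Repair) For every table $\psi$ there are a term $t_1$ and an event
  $\mathcal{E}$, of probability at most $2\Lambda^\ell\eta$, with the
  following property.  If $\pi\notin\mathcal{E}$, or if $Z$ contains
  the vertices of $t_1$, then
  \[
    \min_{t\text{ active}}\bar\psi(t)=\min_{t\text{ active}}\psi(t).
  \]
\end{lemma}

\begin{proof}
  We build a list $t_1,t_2,\ldots$ of terms.  Call a term fresh if it
  contains no listed term.  While fresh terms remain, do the
  following.  If the list implies a fresh term, append such a term of
  least size and call it derived.  Otherwise append a fresh term with
  least value of $\psi$ and call it original.  The empty list implies
  nothing, so $t_1$ is original.

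  When a term is appended its proper subterms are fresh.  By the rule,
  none of them is implied by the list at that time.
  Lemma~\ref{lm:sunflower} then shows that the list has at most
  $\sum_{j=0}^{\ell}\Lambda^j\le2\Lambda^\ell$ terms.  Let
  $\mathcal{E}$ be the event that, for some derived $t$, the coloring
  $\pi[t]$ satisfies no term listed before $t$.  Its probability is at
  most $2\Lambda^\ell\eta$.

  We claim that the first active term in the list is original.  This
  is clear if $Z$ contains the vertices of $t_1$.  If
  $\pi\notin\mathcal{E}$ and a derived term $t$ is active, then
  $\pi[t]$ satisfies an earlier term.  That term is active too, since
  $\pi[t]$ agrees with $\pi$ at the vertices outside $Z$.  This proves
  the claim.

  Now let $u$ be the minimum of $\bar\psi$ over active terms.  Stop
  the list just before the first original term with $\psi>u$, if there
  is one.  At this point no fresh term is implied, and no fresh term
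  has $\psi\le u$.  The terms that are not fresh imply the same terms
  as the list does.  So they form a closed family containing
  $\{\psi\le u\}$, and hence containing $\{\bar\psi\le u\}$.  It
  follows that the stopped list has an active term.  The first one is
  original, and so it has $\psi\le u$.  The reverse inequality holds
  because $\bar\psi\le\psi$.
\end{proof}

\subsection{Comparing Two Fixed Points}

We now run the scheme on tables instead of numbers.  A fixed point of
this larger system links the fixed points of the scheme on two
different cost vectors.

\begin{proposition}
  \label{pr:core}
  Consider a scheme of size $N$, and let
  $\rho=\lfloor NA^3/k^{w+2}\rfloor$.  Let $y\in[0,1]^E$ and
  $g_0\in[0,1]$, and set $F_0=g_0n+\sum_{e\in E}(1-y_e)$.  There is a
  cost vector $\theta$ with
  \[
    B(\theta)\le F_0+d\rho,\qquad\qquad
    F^*(\theta)\ge F_0+\viol(y)-d\rho .
  \]
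\end{proposition}

\begin{proof}
  \emph{The tables.}  We first attach a table to each cost entry.  The
  table of $g_i(a)$ is the constant $g_0$.  The table of $h_{ij}(a,b)$
  equals $1-y_{ij}$ on the terms that contain triples $(i,a,c)$ and
  $(j,b,c')$ with $(c,c')\in R_{ij}$, and equals $1$ on all other
  terms.  These tables satisfy (\ref{eq:down}).  We declare the empty
  term essential for every cost entry.  For $h_{ij}(a,b)$ we also
  declare all terms $\{(i,a,c),(j,b,c')\}$ essential.  This makes at
  most $\beta^2+1\le A$ essential terms.

  To the variables we attach tables $\psi_s$, with values in $J_s$,
  such that
  \begin{equation}
    \label{eq:tables}
    \psi_s=\bar\chi_s,\qquad\text{where}\quad
    \chi_s(t)=f_s(\psi_{s'}(t),\psi_{s''}(t)).
  \end{equation}
  Such tables exist by Tarski's theorem, since (\ref{eq:tables}) asks
  for a fixed point of an order-preserving map on a product of closed
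  intervals.

  \medskip
  \emph{An instance with low energy.}  Say a term lies on a labeling
  $x$ if $a=x_i$ for each of its triples.  A \emph{conflict} consists
  of a variable $s$ and three essential terms, one each for $s$, $s'$
  and $s''$, that lie on $x$ and together involve at least $w+2$
  vertices.  For uniformly random $x$, Lemma~\ref{lm:essential} bounds
  the expected number of conflicts by $NA^3k^{-(w+2)}$.  Fix an $x$
  with at most $\rho$ conflicts, and form a set $X$ by taking one
  vertex from each conflict.

  Call a term \emph{visible} if it lies on $x$ and avoids $X$.  By the
  choice of $X$,
  \begin{equation}
    \label{eq:narrow}
    \text{any three visible essential terms, for $s$, $s'$ and $s''$,
      involve at most $\ell$ vertices.}
  \end{equation}
  Define $\theta'$ as follows.  All local costs are $g_0$.  We set
  $h_{ij}(x_i,x_j)=1-y_{ij}$ when $i,j\notin X$, and call these the
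  planted entries.  All other pairwise costs are $1$.  Then
  \begin{equation}
    \label{eq:yes}
    B(\theta')\le F_{\theta'}(x)\le F_0+d\rho .
  \end{equation}

  \medskip
  \emph{A subsolution.}  A visible term is \emph{legal} if its colors
  form a member of $\cS$.  For a variable, a visible essential term is
  \emph{final} if it has no visible improvement.  For a planted entry
  the final terms are the non-empty essential terms.  For any other
  cost entry only the empty term is final.

  Every table has a legal final term, which can be found as follows.
  Start with the empty term $e$.  While $e$ is not final, take a
  visible improvement $e'$ of $e$ (for a planted entry, any final term
  $e'$).  Extend the current coloring within $\cS$ to the vertices of
  $e'$, and replace $e$ by the correspondingly recolored $e'$.  The
  new term is visible, essential, legal and larger, so the process
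  stops.

  For every variable or cost entry $s$, let $u_s$ be the maximum of
  $\psi_s$ over its legal final terms.  Members of $\cS$ satisfy the
  edges in their domain, so on the cost entries $u$ equals $\theta'$.

  Take a variable $s$ and a legal final term $t$ attaining $u_s$.  Run
  the process above for $s'$ and then for $s''$, but start from the
  coloring of $t$ and retain all colors assigned along the way.  By
  (\ref{eq:narrow}) at most $\ell$ vertices ever need a color, so the
  extensions within $\cS$ exist.  We obtain legal final terms $t'$ for
  $s'$ and $t''$ for $s''$ such that $t^*=t\cup t'\cup t''$ is a legal
  term.  If $\psi_s(t^*)<\psi_s(t)$ then $t^*$ would contain a visible
  improvement of $t$, which is impossible.  Using (\ref{eq:tables})
  and (\ref{eq:down}),
  \[
    u_s=\psi_s(t)\le\psi_s(t^*)
    \le f_s(\psi_{s'}(t^*),\psi_{s''}(t^*))
    \le f_s(\psi_{s'}(t'),\psi_{s''}(t''))
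    \le f_s(u_{s'},u_{s''}).
  \]
  So $u\le\Phi_{\theta'}u$.  Let $t_o$ be a legal final term for the
  output.  By (\ref{eq:compare}),
  \begin{equation}
    \label{eq:sub}
    \psi_o(t_o)\le u_o\le B(\theta').
  \end{equation}

  \medskip
  \emph{An instance with high energy.}  Apply Lemma~\ref{lm:repair} to
  each table $\chi_s$.  Draw $\pi$ conditioned on satisfying $t_o$.
  This multiplies probabilities by at most $\beta^\ell$.  Let $Z$
  consist of the vertices of the terms $t_1$ of those tables whose
  event $\mathcal{E}$ occurs.  Then
  \[
    \E|Z|\le \ell N\beta^\ell\cdot2\Lambda^\ell\eta\le NA\eta ,
  \]
  so we can fix such a $\pi$ with $|Z|\le\rho$.

  Define $\theta$ as follows.  All local costs are $g_0$, and
  \begin{equation}
    \label{eq:no}
    h_{ij}(a,b)=
    \begin{cases}
      1-y_{ij} & \text{if } (\pi_i(a),\pi_j(b))\in R_{ij}
                 \text{ or } \{i,j\}\cap Z\ne\emptyset,\\
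      1 & \text{otherwise.}
    \end{cases}
  \end{equation}
  Every labeling induces a coloring through $\pi$, and at most $d\rho$
  edges meet $Z$.  Hence $F^*(\theta)\ge F_0+\viol(y)-d\rho$.

  \medskip
  \emph{A supersolution.}  For every variable or cost entry $s$, let
  $U_s$ be the minimum of $\psi_s$ over active terms.  On the cost
  entries $U\ge\theta$, by (\ref{eq:no}).  For a variable $s$,
  Lemma~\ref{lm:repair} gives
  \[
    U_s=\min_{t\text{ active}}f_s(\psi_{s'}(t),\psi_{s''}(t))
    \ge f_s(U_{s'},U_{s''}).
  \]
  So $\Phi_\theta U\le U$.  The term $t_o$ is active.  Combining
  (\ref{eq:compare}), (\ref{eq:sub}) and (\ref{eq:yes}),
  \[
    B(\theta)\le U_o\le\psi_o(t_o)\le B(\theta')\le F_0+d\rho.\qedhere
  \]
\end{proof}

\subsection{Bounding the Accuracy of a Scheme}

The main result now follows.

\begin{theorem}
  \label{th:main}
  For all $d$, $w\ge1$ and $\epsilon>0$ there is a $\gamma$ with the
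  following property.  On every graph $G$ of maximum degree at most
  $d$, and for every $k\ge2$, every scheme of size at most
  $nk^{w+2}/(\gamma\ln k)^{3w+3}$ has gap at least
  $\delta_w(G)-\epsilon n$.
\end{theorem}

\begin{proof}
  Take the system of Proposition~\ref{pr:instance} with $\epsilon/2$
  in place of $\epsilon$.  Proposition~\ref{pr:core} with
  $y=\mathbf{1}$ shows that the gap is at least
  $\delta_w(G)-\epsilon n/2-2d\rho$.  By (\ref{eq:params}),
  \[
    \rho\le n\,\big(16(w+2)^2\beta^2/\gamma\big)^{3w+3}.
  \]
  This is at most $\epsilon n/(4d)$ for a $\gamma$ that depends only
  on $d$, $w$ and $\epsilon$.
\end{proof}

For a fixed graph we obtain the exact optimum under both measures.

\begin{theorem}
  \label{th:exact}
  For every $G$ and $w\ge1$ there is a $\gamma$ such that, whenever
  \[
    \gamma k^{w+1}\le N\le k^{w+2}/(\gamma\ln k)^{3w+3},
  \]
  the least gap of a scheme of size at most $N$ is $\delta_w(G)$, and
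  the least ratio is $\alpha_w(G)$.
\end{theorem}

\begin{proof}
  Proposition~\ref{pr:dp} gives the upper bounds.  For the lower
  bounds use the system of Corollary~\ref{cr:all}, and take $\gamma$
  so large that $\rho=0$.  Since $\viol(\mathbf{1})\ge\delta_w(G)$,
  Proposition~\ref{pr:core} gives the claim about the gap.

  By LP duality in (\ref{eq:alpha}) there is a $y\ge0$ with total
  weight $\alpha_w(G)$ and weight at most $1$ on every $H\in\cH_w$.
  Single edges belong to $\cH_w$, so $y\le1$.  We also have
  $\viol(y)\ge\alpha_w(G)-1$.  Proposition~\ref{pr:core} with $g_0=1$
  gives a $\theta$ with $M-B(\theta)\ge\alpha_w(G)$ and
  $M-F^*(\theta)\le1$.
\end{proof}

The constants in Proposition~\ref{pr:core} are explicit, so $w$ may
also grow with $k$.  This limits multiplicative approximation of the
minimum energy itself.

\begin{corollary}
  Suppose $G$ has treewidth greater than $w$, and a scheme satisfies
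  $B(\theta)>0$ whenever $F^*(\theta)\ge1$.  Then its size is at least
  \[
    k^{w+2}\big/\big(16(w+2)^2\,4^d\ln k\big)^{3w+3}.
  \]
  On the $m\times m$ grid with $k=m^7$ labels the size is at least
  $2^m$, for all large $m$.
\end{corollary}

\begin{proof}
  Use Lemma~\ref{lm:parity} with $H=G$ and $\beta=2^d$.  A smaller
  scheme has $\rho=0$, and Proposition~\ref{pr:core} with
  $y=\mathbf{1}$ and $g_0=0$ gives $B(\theta)\le0$ and
  $F^*(\theta)\ge1$.  For the grid take $w=m-1$.
\end{proof}

\subsection{Multiple Fixed Points}

Without uniqueness these results fail, because an order-preserving
iteration can carry out an exhaustive search.

\begin{proposition}
  \label{pr:multiple}
  For every $G$, $k$ and $\epsilon>0$ there is an order-preserving
  system of size $O(|E|k^2)$ whose output at the least fixed point
  lies in $(F^*(\theta)-\epsilon,F^*(\theta)]$ for every $\theta$.
  Iteration from the least element reaches this fixed point.
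\end{proposition}

\begin{proof}
  A test is a pair $(u,x)$, where $x$ is a labeling and $u$ is a
  positive multiple of $\epsilon$ with $u\le M+\epsilon$.  It passes
  if $F_\theta(x)\ge u$.  Number the tests $(u_q,x^q)$ for
  $q=0,\ldots,Q$ in non-decreasing order of $u$, so that $u_Q>M$.  Let
  $\theta_1,\ldots,\theta_K$ be the cost entries.  Let $c_{qj}$ be $1$
  if $\theta_j$ occurs in $F_\theta(x^q)$ and $0$ otherwise.

  Use variables $v_0,\ldots,v_K$ in $[0,Q+M/(M+1)]$ with the rules
  \begin{align*}
    v_j&\leftarrow\min\Big(v_{j-1}+\frac{c_{qj}\theta_j}{M+1},\;
      q+\frac{M}{M+1}\Big),
      && q=\lfloor v_{j-1}\rfloor,\quad j\ge1,\\
    v_0&\leftarrow
      \begin{cases}
        q+1 & \text{if } (M+1)(v_K-q)\ge u_q,\\
        q & \text{otherwise,}
      \end{cases}
      && q=\lfloor v_K\rfloor .
  \end{align*}
  The output is $u_{\lfloor v_0\rfloor}-\epsilon$.  All these rules
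  are non-decreasing.  At a fixed point $v_0$ is an integer $q$ and
  $v_K=q+F_\theta(x^q)/(M+1)$.  So the fixed points correspond to the
  tests that fail.  In the first such test, $u$ is the least multiple
  of $\epsilon$ greater than $F^*(\theta)$.  The iterates from the
  least element are non-decreasing and take finitely many values, so
  they reach the least fixed point.
\end{proof}

\section{Bounds defined by Linear Programs (Relaxation)}
\label{sec:lp}

In this section we replace order preservation by linearity.  An
\emph{LP bound} of size $N$ has the form
\begin{equation}
  B(\theta)=\min_{\xi\in P}c(\theta,\xi)\ \le\ F^*(\theta)
  \qquad\forall\theta,
\end{equation}
where $P$ is a polytope defined by $N$ inequalities and any number of
equations, and $c$ is affine in each argument.

The local polytope relaxation is an LP bound of size $O(|E|k^2)$.  A
lower bound given by the value of a discounted MDP is also an LP
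bound, when the transitions are fixed and the costs are affine in
$\theta$ with coefficients of any sign.  In that case $P$ is the set
of occupation measures and $N$ is the number of state and action
pairs.  For a fixed graph, the junction tree construction \cite{WJ08}
expresses the two bounds of Proposition~\ref{pr:dp} as LP bounds of
size $O(k^{w+1})$.

\begin{theorem}
  Fix $G$ and $w\ge1$, and let $k\to\infty$.  LP bounds of size
  $o((k/\ln k)^{w+2})$ have gap at least $\delta_w(G)-o(1)$ and ratio
  at least $\alpha_w(G)-o(1)$.
\end{theorem}

\begin{proof}
  Take the system of Corollary~\ref{cr:all}, and fix $y$ and $g_0$.
  Let $\theta_\pi$ be the cost vector (\ref{eq:no}) with
  $Z=\emptyset$, and write $\pi x=(\pi_i(x_i))_{i\in V}$.  Then
  $F_{\theta_\pi}(x)=F^\circ(\pi x)$, where $F^\circ(z)$ is $F_0$ plus
  the weight of the edges violated by $z$.  As in the proof of
  Theorem~\ref{th:exact}, it is enough to find a $\pi$ with
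  $B(\theta_\pi)\le F_0+o(1)$.

  By the minimax theorem, for each labeling $x$ there is a
  $\xi_x\in P$ with $c(\theta,\xi_x)\le F_\theta(x)$ for all $\theta$.
  The difference is affine and non-negative on the cube of cost
  vectors, so it is a non-negative combination of $1$, the $\theta_j$
  and the $1-\theta_j$.  By LP duality, $c(\theta,\xi)-B(\theta)$ is a
  non-negative combination of the slacks of the inequalities of $P$.
  Adding the two,
  \begin{equation}
    \label{eq:factor}
    k^{-n}\,(F_\theta(x)-B(\theta))=\sum_{s=1}^{N'}\lambda_s(\theta)\,q_s(x).
  \end{equation}
  Here $\lambda_s\ge0$, each $q_s$ is a probability distribution on
  $L^V$ that does not depend on $\theta$, and $N'\le N+O(k^2)$.

  For $|I|\le w+1$ let $p_I$ be the density of the uniform
  distribution on $\cS_I$, relative to the uniform distribution on all
  colorings of $I$.  Define
  \[
    D(z)=\sum_{|I|\le w+1}\ \sum_{I'\subseteq I}
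    (-1)^{|I\setminus I'|}\,p_{I'}(z_{I'}).
  \]
  The distributions agree under restriction, so the inner sum has mean
  zero in each coordinate in $I$.  For uniform $z$, M\"obius inversion
  then gives $\E[D\mid z_I]=p_I(z_I)\ge0$.  In particular $\E D=1$ and
  $\E[DF^\circ]=F_0$.  Let $D_0=\max|D|$, which does not depend on
  $k$.

  Fix $\epsilon>0$ and let $\sigma=\epsilon^2/(2nD_0^2\ln(4N'))$.
  Call $(i,a)$ heavy for $s$ if $x_i=a$ has probability at least
  $\sigma$ under $q_s$.  Call a labeling $x$ bad if, for some $s$, at
  least $w+2$ of the pairs $(i,x_i)$ are heavy.  Each vertex has at
  most $1/\sigma$ heavy labels for each $s$.  So the fraction of bad
  labelings is at most $N'(n/(\sigma k))^{w+2}=o(1)$.  Let
  \[
    Y_s=\sum_{x\text{ not bad}}q_s(x)\,D(\pi x).
  \]
  Condition on the colors of the pairs that are heavy for $s$.  This
  fixes at most $w+1$ coordinates of $\pi x$ in each summand, so the
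  conditional mean of $Y_s$ is non-negative.  Changing the color of
  any other pair $(i,a)$ changes $Y_s$ by at most $2D_0\,q_s(x_i=a)$.
  The squares of these amounts sum to at most $4nD_0^2\sigma$.  By
  (P5), $\Pr[Y_s<-\epsilon]\le1/(4N')$.

  By the law of large numbers we can therefore fix a $\pi$ such that
  $Y_s\ge-\epsilon$ for all $s$, and such that for uniform $x$ the
  distribution of $\pi x$ is within $o(1)$ of uniform.  Let
  $\theta=\theta_\pi$.  If $B(\theta)<0$ we are done.  Otherwise
  $0\le F_\theta-B(\theta)\le M$, and so $\sum_s\lambda_s\le M$.
  Multiply (\ref{eq:factor}) by $D(\pi x)$ and sum over the labelings
  that are not bad.  This gives
  \[
    F_0-B(\theta)+o(1)=\sum_s\lambda_sY_s\ge-\epsilon M .
  \]
  Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

\section{Conclusion and Future Work}

Up to logarithmic factors in the size, the worst-case accuracy of
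order-preserving iterations with a unique fixed point improves only at
integer powers of the number of labels.  At each power it is attained
by dynamic programming on subgraphs.  Within a given budget, neither a
different state space nor a discount factor closer to one changes
this.  Several questions remain.

\begin{enumerate}
\item \emph{Structured costs}.  Our hard instances use general
  pairwise costs, and the constant $\gamma$ is very large.  The
  results do not explain or limit the behavior of $T$ and $S$ with
  Potts or truncated convex costs, for which the best possible bounds
  may be much better.

\item \emph{Labelings}.  We have studied the value of a bound.
  Selecting labels by comparing beliefs is not an order-preserving
  operation, and our results do not limit the quality of the labelings
  found in this way.

\item \emph{Linear programs on large graphs}.  Theorem~\ref{th:main}
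  holds with $k$ fixed and $n$ arbitrarily large.  We do not know
  whether the same is true for LP bounds.
\end{enumerate}

\end{document}
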